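# The worst-case failure exponent of adaptive controls that are fixed after a finite time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov process with a compact state space, an unknown parameter and continuous transition densities bounded below by $d$ is controlled for $n$ steps, and then a stationary control is fixed. The probability that its average cost exceeds that of the best of $r$ given controls by more than $\varepsilon$ can be made exponentially small. The best exponent that can be guaranteed in terms of $\varepsilon$, $d$, $r$ and the numbers of actions and states (at least five) is determined, up to absolute constant factors in the exponent and in $\varepsilon$. For $K<\infty$ actions it has a positive lower bound that depends neither on $r$ nor on the state space. For fixed $K$ and $d$ the best such bound has order $\varepsilon^2$, $\varepsilon^2/\log(1/\varepsilon)$ or $\varepsilon^{1+\theta}$ according as $\theta=\log K/|\log(1-d)|$ is less than, equal to or greater than 1. If only the costs are observed, the worst-case order is $d\varepsilon^2/r$ even for two actions, and a procedure of Duncan, Pasik-Duncan and Stettner attains it.

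## 1. Introduction

Let $(x_n)$ be a Markov process on a compact metric space $E$, controlled by actions $v_n$ from a compact metric space $U$, with transition operator
$$P^{\alpha,v}(x,dy)=p_\alpha(x,v,y)\,\eta(dy).$$
The unknown parameter $\alpha$ belongs to a compact metric space. Two assumptions are in force throughout.

**(M1)** $\eta$ is a probability measure, $p_\alpha(x,v,y)$ is jointly continuous in its four variables, and $p_\alpha\ge d$, where $0<d<1$.

**(M2)** The running cost $c:E\times U\to[0,1]$ is continuous.

This is Model I of Duncan, Pasik-Duncan and Stettner [5], with the cost normalized. The long run average cost of a stationary, possibly randomized, control $u$ is denoted by $J^\alpha(u)$. A *problem* is such a model together with a finite class $\mathcal U$ of Borel controls $u:E\to U$. The class can always be chosen to contain an almost optimal control for every $\alpha$ ([5], proof of Theorem 8, Step I).

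In [5] the members of $\mathcal U$ are tested in turn, and one of them is then used forever. A wrong choice has exponentially small probability, but the exponent depends on the whole model, and each control receives only a share $1/|\mathcal U|$ of the time. The present paper determines how far this can be improved.

A *rule of length $n$* consists of a strategy, which may be randomized and depend on the past, a stopping time $T$ with $\mathbf E^\alpha_xT\le n$ for all $\alpha$ and $x$, and a stationary, possibly randomized, control $\hat u$ chosen at time $T$. Its *failure probability at accuracy $\varepsilon$* is
$$\sup_{\alpha,x}\mathbf P_x^\alpha\Big\{J^\alpha(\hat u)>\min_{u\in\mathcal U}J^\alpha(u)+\varepsilon\Big\}.\tag{1}$$
If $f_n$ is the infimum of (1) over all rules of length $n$, the exponent of the problem is $\liminf_n n^{-1}\log(1/f_n)$. Let $\Lambda(\varepsilon)$ be the infimum of this exponent over the problems with $|U|\le K$, $|E|\le S$ and $|\mathcal U|\le r$. Here $K,r\ge2$, and each of $K,S,r$ may be infinite provided that $\min(K,r)<\infty$.

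Put $\gamma=1-d$. For $0<\varepsilon\le\gamma$ define $H\ge1$ by $\gamma^{H+1}<\varepsilon\le\gamma^H$, and let
$$N=\min(r,SK),\qquad W_0=0,\qquad W_j=\min(K^j,N)\quad(j\ge1),$$
$$V=\sum_{j=1}^H\gamma^{j-1}(W_j-W_{j-1}),\qquad \Phi(\varepsilon)=\frac{d\varepsilon^2}{V}.\tag{2}$$
Equivalently, $V=\mathbf E\min\{K^{\min(\tau,H)},r,SK\}$, where $\mathbf P\{\tau\ge j\}=\gamma^{j-1}$. The main result is that, for $S\ge5$,
$$\Lambda(250\,\varepsilon)\ge\Phi(\varepsilon)\qquad\text{and}\qquad\Lambda(\varepsilon/100)\le7\,\Phi(\varepsilon).\tag{3}$$
Thus, with finitely many actions, the loss caused by a large class of controls or a large state space is bounded. The behaviour of the bound changes at $K\gamma=1$. These are worst-case statements about exponents, and the time needed to reach the exponential regime depends on the model. The constants have not been optimized.

For finite models, $SK/(d\varepsilon^2)$ samples times logarithmic factors suffice when every state-action pair can be simulated [15]; see also [10, 18]. The resulting exponents vanish as $S\to\infty$. Identification from one trajectory is studied for finite models in [1, 16]. The use of random actions to evaluate many controls on an arbitrary state space is due to Kearns, Mansour and Ng [12]. Combined with mixing, as in [7], such importance weighting leads to the power $2+\theta$.

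The closest earlier result is that of Mehrabi and Wager [13]. They found the threshold $\theta=1$ and the power $1+\theta$ for estimating the average cost of one control from data generated by another fixed control. Their estimator uses the ratio of the two invariant measures, or an estimate of it. Here the actions may be chosen adaptively, no such ratio is supplied, and the exponent is found uniformly in all five quantities, without logarithmic gaps. Tree examples for related problems appear in [3] and [8].

Section 2 compares two transition operators. Section 3 treats rules that observe only the costs. The examples giving the second inequality in (3) are in Section 4, and the rule giving the first is in Section 5.

The following notation is used:

- $\eta(f)=\int f\,d\eta$ and $\operatorname{Var}_Pf=P(f^2)-(Pf)^2$;
- $\mathrm{KL}$ is the relative entropy;
- $P-d\eta$ is the kernel $P(x,\cdot)-d\,\eta(\cdot)$.

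## 2. Uniform estimates for pairs of transition operators

Let $\mathcal D$ be the convex set of continuous functions $p:E\times U\times E\to[d,\infty)$ with $\int p(x,v,y)\,\eta(dy)=1$. A density and its operator are written with the same letter in lower and upper case. When a stationary control $u$ is fixed, kernels and functions of $(x,v)$ are averaged over the action that $u$ takes at $x$, and $u$ is dropped from the notation.

The kernel $P-d\eta$ is positive and has mass $\gamma$, and the invariant measure of $P$ is $d\sum_{j\ge0}\eta(P-d\eta)^j$. Hence the average cost $J_P(u)$ and the function $w=d\sum_{j\ge0}(P-d\eta)^jc$ satisfy
$$J_P(u)=\eta(w),\qquad 0\le w\le1,\qquad 0\le w-dc\le\gamma,\tag{4}$$
$$Pw=w-d(c-J_P(u)),\qquad (Pw)^2\ge w^2-2d.\tag{5}$$

Fix $p,q\in\mathcal D$ and write $Q=d\eta+\gamma R$, where $R$ is a transition operator. For each $(x,v)$ define
$$G(x,v,dy)=\sqrt{pq}\;\eta(dy),\qquad h=1-G1=\tfrac12\int(\sqrt p-\sqrt q)^2\,d\eta,\qquad M=(\gamma-h)R.$$
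Since $\sqrt{pq}\ge d$, we have $0\le h\le\gamma$. For a stationary control $u$ put
$$a_j(u)=\eta M^{j-1}h,\qquad\kappa(u)=\sum_{j\ge1}a_j(u),\qquad\delta(u)=\sum_{j\ge1}\frac{a_j(u)}{W_j}.\tag{6}$$

These numbers have a simple meaning. Start a chain from $\eta$ and move it by $R$. At each step stop it with probability $d$, mark the step and continue with probability $h$, and continue without a mark with probability $\gamma-h$. Then $a_j(u)$ is the probability that the first mark occurs at step $j$, and $\kappa(u)$ is the probability that some mark occurs.

The first lemma shows that $\kappa(u)$ measures how quickly $u$ separates $P$ from $Q$.

**Lemma 1.** *For every stationary, possibly randomized, control $u$ and every $n$,*
$$G^n1\le\tfrac54\exp\big(-\tfrac2{15}\,nd\,\kappa(u)\big).$$

*Proof.* Let $k=\sum_{j\ge0}M^jh$, so that $0\le k\le1$, $k=h+Mk$ and $\eta(k)=\kappa(u)$. Let $\psi(t)=16-(1+t)^2$ and $\varphi=\psi(k)$. Then $12\le\varphi\le15$, and $\psi$ has Lipschitz constant 4 on $[0,1]$.

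For a fixed pair $(x,v)$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}G\varphi&=(1-h)Q\varphi+\int(\sqrt p-\sqrt q)\sqrt q\,(\varphi-Q\varphi)\,d\eta\\&\le Q\varphi-12h+\sqrt{32\,h\operatorname{Var}_Qk}\\&\le Q\varphi+\operatorname{Var}_Qk-4h=\psi(Qk)-4h.\end{aligned}$$
By concavity, $\psi(Qk)\le\varphi-2(1+k)(Qk-k)$.

Now average over the action. Since $Qk\ge d\kappa(u)+Mk=d\kappa(u)+k-h$, it follows that
$$G\varphi\le\varphi-2(1+k)(d\kappa(u)-h)-4h\le\varphi-2d\kappa(u)\le\big(1-\tfrac2{15}d\kappa(u)\big)\varphi .$$
Iteration completes the proof. ∎

The second lemma shows that $\delta(u)$ controls the error in the average cost. Its proof sums conditional variances along the chain, as is done for discounted problems in [2].

**Lemma 2.** *For every Borel control $u$,*
$$|J_P(u)-J_Q(u)|\le\gamma^{H+1}+21\sqrt{V\delta(u)}.$$

*Proof.* Let $0\le f\le1$. Integrating the identity $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$ against $f-Pf$ gives
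$$|(P-Q)f|\le\sqrt{8h\operatorname{Var}_Pf}+2h.\tag{7}$$
Let $w,w'$ be the functions in (4) for $P,Q$, and let $\sigma^2=\operatorname{Var}_Pw$. We have $w-w'=(P-Q)w+(M+hR)(w-w')$, and $|w-w'|\le\gamma$ by (4). Therefore
$$|w-w'|\le M|w-w'|+3h+\sqrt{8h\sigma^2}.\tag{8}$$
Iterate $H$ times and integrate with respect to $\eta$. With $a_j=a_j(u)$ and $s_j=\eta M^{j-1}\sigma^2$, this yields
$$|J_P(u)-J_Q(u)|\le\gamma^{H+1}+\sum_{j=1}^H\big(3a_j+\sqrt{8a_js_j}\big).\tag{9}$$

Since $\operatorname{Var}_P(w^2)\le4\sigma^2$, (7) implies
$$P(w^2)\le Q(w^2)+\sqrt{32h\sigma^2}+2h\le M(w^2)+d+19h+\sigma^2/2.$$
Using (5) and $d+h=1-M1$, we obtain
$$\sigma^2/2\le M(w^2)-w^2+19(1-M1).$$
Apply $\eta M^{j-1}$ and sum over $j\ge i$. The sums on the right telescope, so $\sum_{j\ge i}s_j\le38\gamma^{i-1}$. In the same way $h\le1-M1$ gives $\sum_{j\ge i}a_j\le\gamma^{i-1}$. Summation by parts now shows that
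$$\sum_{j\le H}W_js_j\le38V,\qquad\sum_{j\le H}W_ja_j\le V.$$
By the Cauchy–Schwarz inequality, the sum in (9) is at most $(3+\sqrt{304})\sqrt{V\delta(u)}$. ∎

The third lemma provides test controls that make $\kappa$ large whenever $\delta$ is large. In it, $K,S,r$ are the cardinalities of $U,E,\mathcal U$, so $N$ is finite. Let $e_0$ be the control that chooses its action uniformly at random, or any fixed control if $K=\infty$. Controls that maximize the chance of reaching a given state are used in a similar way in [9].

**Lemma 3.** *For each $q\in\mathcal D$ there are Borel controls $e_1,\dots,e_N$, not depending on $p$, such that for all $p\in\mathcal D$,*
$$\max_{u\in\mathcal U}\delta(u)\le\kappa(e_0)+\frac1N\sum_{i=1}^N\kappa(e_i).$$

*Proof.* If $K<\infty$, then $a_j(u)\le K^ja_j(e_0)$. Since $1/W_j\le K^{-j}+1/N$, it suffices to arrange that $\kappa(u)\le\sum_{i\ge1}\kappa(e_i)$ for $u\in\mathcal U$. If $N=r$, take the members of $\mathcal U$.

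Otherwise $E$ and $U$ are finite and $N=SK$. For $z\in E$ let $f_z^u(x)=\mathbf E_x\gamma^{\tau_z}$, where $\tau_z\ge0$ is the hitting time of $z$ for the operator $R$ controlled by $u$. By discounted dynamic programming, one control maximizes $f^u_z(x)$ for all $x$ at once, and its action at $z$ is immaterial. Let $e_{z,v}$ be the first such control, in a fixed order, that takes the action $v$ at $z$.

Let $\kappa_z(u)$ be the probability that the chain described after (6) has a marked step at $z$. Then $\kappa_z(u)\le\kappa(u)\le\sum_{z'}\kappa_{z'}(u)$. Decomposing according to the successive visits to $z$ gives, with $v=u(z)$,
$$\kappa_z(u)=\frac{\eta(f^u_z)\,h(z,v)}{1-(\gamma-h(z,v))\,Rf^u_z(z,v)}.$$
This expression is nondecreasing in $f_z^u$. Hence $\kappa_z(u)\le\kappa_z(e_{z,v})\le\kappa(e_{z,v})$, and the $SK$ controls $e_{z,v}$ have the required property. ∎

## 3. The exponent with observation of cost

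A rule is called a *cost rule* if $v_t=u_t(x_t)$ for Borel controls $u_t$, and the choice of $u_t$, the decision to stop and the choice of $\hat u$ depend only on the costs already incurred and on independent randomization. The controls $u_t$ need not belong to $\mathcal U$. The procedure of Theorem 7 of [5], with recurrent set $E$, is a cost rule: each of the $r$ controls is used for $\lfloor n/r\rfloor$ steps, and the one with the least total cost is kept.

All lower bounds on failure probabilities rest on a standard change of measure (cf. [11]).

**Lemma 4.** *Let $\mathbf P^0$ and $\mathbf P^\omega$, $\omega\in\Omega$, be probability measures, where $\Omega$ is finite. Let $F_\omega$ be events such that every outcome belongs to at least half of them. Then*
$$\max_\omega\mathbf P^\omega(F_\omega)\ge\tfrac14e^{-2I},\qquad\text{where } I=|\Omega|^{-1}\sum_\omega\mathrm{KL}(\mathbf P^0\|\mathbf P^\omega).$$

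*Proof.* Draw $\omega$ uniformly, and then draw the outcome either from $\mathbf P^0$ or from $\mathbf P^\omega$. The relative entropy of the two joint laws is $I$. Let $a\ge1/2$ and $a'$ be their probabilities that the outcome lies in $F_\omega$. By the data processing inequality, $I\ge a\log(1/a')-\log2$. ∎

The lemma is applied to the laws of the observations and the randomization up to time $T$. By Wald's identity, their relative entropy is the $\mathbf P^0$-expectation of the sum of the one-step relative entropies over $t<T$.

**Theorem 1.** *Let $2\le r<\infty$ and $0<\varepsilon\le\gamma$.*

(i) *In every problem with $r$ controls, the above procedure of [5] has failure probability at most $4r\exp(-\lfloor n/r\rfloor d\varepsilon^2)$ at accuracy $12\varepsilon$.*

(ii) *There is a problem with two actions, at most $2r$ states and at most $r$ controls in which every cost rule of length $n$ has failure probability at least $\frac14\exp(-nd\varepsilon^2/r)$ at accuracy $\varepsilon/100$.*

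*Proof.* (i) This follows from a Hoeffding inequality of a known kind (cf. [14]), and a short derivation is included. Fix $\alpha$ and $u$, and write $J=J^\alpha(u)$. For $|s|\le1/8$ let $g=sw-4s^2w^2$. As a function of $w$, it has Lipschitz constant at most $2|s|$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$, together with (5), gives
$$Pe^g\le\exp(Pg+4s^2\operatorname{Var}_Pw)=\exp\big(sPw-4s^2(Pw)^2\big)\le\exp\big(g-sd(c-J)+8s^2d\big).$$
Consequently,
$$\mathbf E_x^\alpha\exp\Big(sd\sum_{t<l}(c(x_t,v_t)-J)\Big)\le2e^{8s^2dl}.$$
We may assume that $\varepsilon\le1/12$. Taking $s=\pm3\varepsilon/8$ shows that the average of $l$ costs differs from $J$ by more than $6\varepsilon$ with probability at most $4e^{-ld\varepsilon^2}$. A union bound over the controls proves (i).

(ii) Let $r_0\in(r/2,r]$ be a power of 2, and let $\xi^1,\dots,\xi^{r_0}\in\{-1,1\}^{r_0}$ be the rows of a Hadamard matrix. Put $\xi^0=0$. The parameter is $i\in\{0,\dots,r_0\}$, the states are $(y,z)\in\{1,\dots,r_0\}\times\{0,1\}$, the actions are $\pm1$, the measure $\eta$ is uniform, and the cost is $z$.

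From the state $(y,z)$, under the action $v$, the next $y$ is uniform. Independently, the next $z$ equals 1 with probability
$$\tfrac12(1-\gamma^2)+\gamma^2z-\tfrac14d\varepsilon\,\xi^i_yv.\tag{10}$$
This number lies in $[d/2,1-d/2]$, so (M1) holds. The class $\mathcal U$ consists of the controls $(y,z)\mapsto\xi^i_y$, $i\ge1$.

For a control with mean action $u(y,z)$, put $m_i(u,z)=r_0^{-1}\sum_y\xi^i_yu(y,z)$. By orthogonality,
$$\sum_{i=1}^{r_0}m_i(u,z)^2\le1.\tag{11}$$
Taking stationary expectations in (10) gives
$$J^i(u)=\frac12-\frac{\varepsilon\,\mathbf E\,m_i(u,z)}{4(1+\gamma)}.$$
In particular, the stationary probability that $z=0$ is at least $3/8$. On the event $F_i=\{m_i(\hat u,0)\le3/4\}$, the excess cost under $i\ge1$ is therefore at least $\frac\varepsilon8\cdot\frac38\cdot\frac14>\varepsilon/100$. By (11), every outcome lies in all but at most one of the events $F_i$.

Let $x_0$ have law $\eta$. Then $y_t$ is uniform and independent of $z_0,\dots,z_t$ and of the randomization. Given these observations, the Bernoulli laws of $z_{t+1}$ under $0$ and $i$ have means that differ by $d\varepsilon\,m_i(u_t,z_t)/4$, and variances at least $d/4$. Their relative entropy is bounded by their $\chi^2$-divergence, hence by $d\varepsilon^2m_i(u_t,z_t)^2/4$. By (11),
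$$I\le nd\varepsilon^2/(4r_0)\le nd\varepsilon^2/(2r),$$
and Lemma 4 completes the proof. ∎

Thus the factor $1/r$ is unavoidable for cost rules. Regret lower bounds for finite horizon problems with unobserved states are given in [17].

## 4. Examples

From now on the states are observed. In the models of this section the parameter is a path in a tree, and the process is repeatedly thrown out of the tree.

**Theorem 2.** *Let $S\ge1$, $K,r\ge2$, $\min(K,r)<\infty$ and $0<\varepsilon\le\gamma$. There is a finite problem with at most $K$ actions, $3S+2$ states and $r$ controls in which every rule of length $n$ has failure probability at least*
$$\tfrac17\,e^{-n\Phi(\varepsilon)}$$
*at accuracy $\varepsilon/100$. For each parameter, its class $\mathcal U$ contains an optimal stationary control.*

*Proof.* There are three steps.

*Step I: the model.* Let $D\ge1$, integers $1\le k_1,\dots,k_D\le K$ with $k_1\ge2$, and numbers $\Delta_1,\dots,\Delta_D\in[0,1/4]$ be given. They are chosen in Step III. Put $N_j=k_1\cdots k_j$, and let $\ell_j=2\Delta_j$ for $j<D$ and $\ell_D=1$.

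Consider words whose $j$th letter belongs to $\{1,\dots,k_j\}$, and let $\Omega$ be the set of words of length $D$. The parameter set is $\{0\}\cup\Omega$. The states are the words of length less than $D$, each with cost $1/2$, and two points $z_0,z_1$ with costs 0 and 1. The actions are $1,\dots,\max_jk_j$. At a word of length $j-1$, an action greater than $k_j$ is read as $k_j$.

Choose $\eta$ positive at every state, with
$$\eta(z_0)=\eta(z_1)=\tfrac14,\qquad\eta(\emptyset)\ge\tfrac25,\qquad\sum_{\text{words }x}\eta(x)\gamma^{-|x|}\le1,\tag{12}$$
where $\emptyset$ is the empty word. Let $P^\alpha=d\eta+\gamma R^\alpha$, so that (M1) holds. The points $z_0,z_1$ are absorbing for $R^\alpha$. From a word $x$ of length $j-1$, under the action $v$, the operator $R^\alpha$ moves to
$$z_0,\quad z_1,\quad xv\qquad\text{with probabilities}\qquad \tfrac12\ell_j+\chi\Delta_j,\quad\tfrac12\ell_j-\chi\Delta_j,\quad1-\ell_j.$$
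Here $\chi=1$ if $\alpha\in\Omega$ begins with $xv$, and $\chi=0$ otherwise. The class $\mathcal U$ consists of the controls $u_\omega$, $\omega\in\Omega$, which play $\omega_j$ at all words of length $j-1$.

Under the parameter 0 every control has cost $1/2$. Under $\omega\in\Omega$, the function $w$ of (4) has $w(z_0)=0$ and $w(z_1)=1$. At a word $x$ of length $j-1$ it satisfies
$$w(x)-\tfrac12=\gamma\big[-\chi\Delta_j+(1-\ell_j)(w(xv)-\tfrac12)\big],$$
averaged over the action, with the last term absent for $j=D$. It follows that $u_\omega$ minimizes $w$ at every state, and that its value at $\emptyset$ is $\frac12-\Gamma$, where
$$\Gamma=\sum_{j=1}^D\gamma^j\Delta_j\prod_{i<j}(1-\ell_i).$$

Let $F_\omega$ be the event that $\hat u$ produces the letter $\omega_1$ at $\emptyset$ with probability at most $1/2$. On $F_\omega$ the function $w$ for $\hat u$ has $w(\emptyset)\ge\frac12-\Gamma/2$. By (4) and (12),
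$$J^\omega(\hat u)-J^\omega(u_\omega)\ge\Gamma/5\qquad\text{on }F_\omega.\tag{13}$$
Since $k_1\ge2$, every outcome belongs to at least half of the events $F_\omega$.

*Step II: the relative entropy.* Start from $\emptyset$. Let $n_j$ be the $\mathbf P^0$-expected number of times $t<T$ at which $x_t$ is a word of length $j$, and put $n_{-1}=0$. Then
$$n_j\le\mathbf 1_{\{j=0\}}+\gamma n_{j-1}+dn\,\eta\{x:|x|=j\}.$$
By (12), this gives $n_j\le(1+dn)\gamma^j$.

At a word of length $j-1$, for any given action, the transition laws under $0$ and $\omega$ differ for at most a fraction $1/N_j$ of the words $\omega$. When they differ, they do so by $\gamma\Delta_j$ at $z_0$ and at $z_1$. The $\chi^2$ bound shows that their relative entropy is at most $C_j\gamma^2\Delta_j^2$, with the following constants:

- $C_D=8$, because for $j=D$ both points have probability at least $1/4$;
- $C_j=32$ for all $j$ if $d>1/4$, because both points then have probability at least $1/16$.

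The quantity $I$ of Lemma 4 therefore satisfies
$$I\le(1+dn)\sum_{j:\,\Delta_j>0}C_j\gamma^{j+1}\Delta_j^2/N_j.\tag{14}$$

*Step III: the choice of the tree.* Let $L$ be the largest $j\le H$ with $W_j>W_{j-1}$. Then $K^{L-1}<N$, $\varepsilon\le\gamma^L$ and $V\le B+B'$, where
$$B=\gamma^{L-1}W_L,\qquad B'=\sum_{1\le j<L}\gamma^{j-1}K^j.$$

Suppose first that $B'\le4B$, so that $V\le5B$. Take $D=L$. If $D=1$, let $k_1=\min(K,r)$. If $D\ge2$, let $k_j=K$ for $j\le D-2$, and
$$k_{D-1}=\min\big(K,\lfloor S/K^{D-2}\rfloor\big),\qquad k_D=\min\big(K,\lfloor r/N_{D-1}\rfloor\big).$$
The inequality $K^{D-1}<\min(r,SK)$ shows that these integers are positive, that $k_1\ge2$, and that there are at most $3S$ words of length less than $D$. Moreover, $W_D/2\le N_D\le r$.

Put $\Delta_D=\varepsilon/(18\gamma^D)$ and $\Delta_j=0$ for $j<D$. Then $\Gamma=\varepsilon/18$, and the sum in (14) is at most
$$\frac{16\varepsilon^2}{324B}\le\frac{\varepsilon^2}{2V}.$$

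Suppose next that $B'>4B$, so that $L\ge2$ and $V\le5B'/4$. Then $d>1/4$. Indeed, otherwise $K\gamma\ge3/2$, and $B'\le3\gamma^{L-2}K^{L-1}\le4B$. Take $D=L-1$ and $k_j=K$ for all $j$. There are at most $2S$ words of length less than $D$, and $N_D<r$.

Put $\Delta_j=\varepsilon K^j/(12\gamma B')$. Then $\Delta_D\le\varepsilon/(12\gamma^D)\le1/12$ and $\sum_{j<D}\ell_j\le2\Delta_D\le1/6$. Hence $\Gamma\ge\frac56\cdot\frac\varepsilon{12}\ge\varepsilon/18$, and the sum in (14) is at most
$$\frac{32\varepsilon^2}{144B'}\le\frac{\varepsilon^2}{2V}.$$

In both cases the excess cost in (13) is at least $\varepsilon/90$. Since $V\ge2$, we also have $2I\le n\Phi(\varepsilon)+1/2$. Lemma 4 and the inequality $e^{-1/2}/4>1/7$ complete the proof. ∎

## 5. The exponent with estimation

A rule with deterministic duration is now shown to match Theorem 2. Since $\Phi$ is nonincreasing in $K,S,r$, these numbers may be taken to be the cardinalities of $U,E,\mathcal U$ in the construction.

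The rule estimates the density by exponential weights [4] and explores according to the current estimate. Combining online density estimation with Hellinger bounds in this way is an idea of [6].

Let $q_1\equiv1,q_2,\dots$ be dense in $\mathcal D$ for the supremum norm, and let
$$\mathcal F_n=\{q_i:i\le n,\ \sup q_i\le n\},\qquad b=N\lceil n^{1/4}\rceil,\qquad m=\lfloor n/(2b)\rfloor,\qquad\lambda=n^{-1/2}.$$
The rule runs for $m$ blocks of $2b$ steps. Let $L_l(q)$ be the product of $q(x_t,v_t,x_{t+1})$ over the $l$th block. Before that block, form the estimate
$$\bar q_l=\sum_{q\in\mathcal F_n}\pi_l(q)\,q\in\mathcal D,\qquad\pi_l(q)\propto\prod_{i<l}L_i(q)^\lambda,$$
where the weights sum to 1. During the block, use $e_0$ for $b$ steps. Then use each of the controls $e_1,\dots,e_N$ that Lemma 3 assigns to $\bar q_l$ for $b/N$ steps.

For $\beta>0$, call the $l$th block *$\beta$-bad* if $\max_{u\in\mathcal U}\delta(u)>\beta$, where $\delta$ is computed for $p=p_\alpha$ and $q=\bar q_l$.

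**Proposition 1.** *For every $\beta>0$,*
$$\limsup_{n\to\infty}n^{-1}\log\sup_{\alpha,x}\mathbf P^\alpha_x\{\text{at least }m/2\text{ blocks are }\beta\text{-bad}\}\le-d\beta/30.$$

*Proof.* Let $Z_l=\sum_{q\in\mathcal F_n}\prod_{i\le l}L_i(q)^\lambda$. The numbers $\log L_l(q)$, $q\in\mathcal F_n$, lie in an interval of length $2b\log(n/d)$. Hoeffding's lemma and the concavity of the logarithm give
$$\begin{aligned}\log\frac{Z_l}{Z_{l-1}}&\le\lambda\sum_q\pi_l(q)\log L_l(q)+\tfrac12\lambda^2b^2\log^2(n/d)\\&\le\lambda\log L_l(\bar q_l)+\tfrac12\lambda^2b^2\log^2(n/d).\end{aligned}$$
Sum over $l$ and use $Z_0\le n$. Along every trajectory,
$$\sum_l\log L_l(\bar q_l)\ge\max_{q\in\mathcal F_n}\sum_l\log L_l(q)-O(n^{3/4}\log^2n).$$
The family $\{p_\alpha\}$ is compact in $\mathcal D$, so $\sup_\alpha\min_{q\in\mathcal F_n}\|\log q-\log p_\alpha\|_\infty\to0$. Hence the variables $Y_l=(L_l(\bar q_l)/L_l(p_\alpha))^{1/2}$ satisfy
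$$Y_1\cdots Y_m\ge e^{-\rho_n}\tag{15}$$
for constants $\rho_n=o(n)$ that do not depend on $\alpha$ or $x$.

Whether a block is bad is determined before it begins. The conditional expectation of $Y_l$ at that time is obtained by applying the successive kernels $G$ of the block to the function 1. It is always at most 1. By Lemmas 1 and 3, for a bad block it is at most $e^{-t}$, where
$$t=\tfrac2{15}bd\beta-(N+1)\log\tfrac54.$$
If $X$ is the number of bad blocks, it follows that $\mathbf E^\alpha_x(Y_1\cdots Y_m\,e^{tX})\le1$. For large $n$ we have $t>0$, and (15) gives
$$\mathbf P^\alpha_x\{X\ge m/2\}\le e^{\rho_n-tm/2}=e^{-nd\beta/30+o(n)}.\qquad∎$$

After the last block, let $\hat u$ be the first member of $\mathcal U$ that minimizes the lower median of $J_{\bar Q_1}(u),\dots,J_{\bar Q_m}(u)$. The resulting rule uses neither $\varepsilon$ nor the family $\{p_\alpha\}$.

**Theorem 3.** *Assume (M1) and (M2), and let $\mathcal U$ be finite. For every $0<\varepsilon\le\gamma$, this rule satisfies*
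$$\limsup_{n\to\infty}n^{-1}\log\sup_{\alpha,x}\mathbf P_x^\alpha\Big\{J^\alpha(\hat u)>\min_{u\in\mathcal U}J^\alpha(u)+250\,\varepsilon\Big\}\le-\Phi(\varepsilon).$$

*Proof.* Take $\beta=30\varepsilon^2/V$. If the $l$th block is not $\beta$-bad, Lemma 2 gives
$$|J^\alpha(u)-J_{\bar Q_l}(u)|\le(1+21\sqrt{30})\,\varepsilon<125\,\varepsilon\qquad\text{for all }u\in\mathcal U.$$
If fewer than half of the blocks are bad, the same bound holds for the medians. The excess cost of $\hat u$ is then less than $250\varepsilon$, and Proposition 1 completes the proof. ∎

**Corollary 1.** *The inequalities (3) hold for $S\ge5$ and $0<\varepsilon\le\gamma$.*

*Proof.* The first follows from Theorem 3. For the second, apply Theorem 2 with $S$ replaced by $\lfloor(S-2)/3\rfloor\ge S/7$. The expression for $V$ as an expectation shows that this replacement decreases $V$ by a factor of at most 7. ∎

**Corollary 2.** *Let $K<\infty$, $S\ge5$ and $0<\varepsilon\le\gamma/100$. Put*
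$$\theta=\frac{\log K}{\log(1/\gamma)},\qquad N_\varepsilon=\min(r,S,\varepsilon^{-\theta}).$$
*Up to factors that depend only on $K$ and $d$,*
$$\Lambda(\varepsilon)\asymp\begin{cases}\varepsilon^2&\text{if }K\gamma<1,\\ \varepsilon^2/\log N_\varepsilon&\text{if }K\gamma=1,\\ \varepsilon^2/N_\varepsilon^{\,1-1/\theta}&\text{if }K\gamma>1.\end{cases}$$
*For $r=S=\infty$ the three orders are $\varepsilon^2$, $\varepsilon^2/\log(1/\varepsilon)$ and $\varepsilon^{1+\theta}$.*

*Proof.* With $L$ as in Step III of the proof of Theorem 2, we have $V\asymp\sum_{j\le L}(K\gamma)^j$ and $K^L\asymp N_\varepsilon$. Also $(K\gamma)^L=(K^L)^{1-1/\theta}$. It remains to note that $\Phi(\varepsilon/250)\le\Lambda(\varepsilon)\le7\Phi(100\varepsilon)$ by (3). ∎

*Remark 1.* Since $V\le SK$, Theorem 3 gives at least the order $d\varepsilon^2/(SK)$ for a finite model, from one trajectory and with no logarithmic loss. For fixed $K$ and $d$, Corollary 2 improves this by a power of $S$. It improves the order $d\varepsilon^2/r$ of Theorem 1 by a power of $r$ in the same way.

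When $d$ is small, $\theta$ is large, and a constant factor in the accuracy has a large effect on the exponent. The last result identifies the logarithmic asymptotics in this range with no such factor.

**Theorem 4.** *Let $K<\infty$, $r=S=\infty$ and $0<\varepsilon<1$. Then*
$$\lim_{d\to0}d\log\Lambda(\varepsilon)=\log K\cdot\log\varepsilon .$$

*Proof.* Fix $s\in(0,\varepsilon)$ and let $L=\lfloor\log(\varepsilon-s)/\log\gamma\rfloor$. Put
$$w_i=d\sum_{j=0}^i(P-d\eta)^jc,\qquad J^L_P(u)=\eta(w_L).$$
Then $0\le J_P(u)-J^L_P(u)\le\gamma^{L+1}<\varepsilon-s$. Let $w_i'$ be the corresponding functions for $Q$, so that $w_0'=w_0$. The derivation of (8), with the variance bounded by $1/4$, gives
$$|w_i-w_i'|\le M|w_{i-1}-w'_{i-1}|+5\sqrt h.$$
Therefore
$$|J^L_P(u)-J^L_Q(u)|\le5\sum_{j\le L}\sqrt{a_j(u)}\le5\sqrt{2K^L\delta(u)}.$$
Use the rule of Theorem 3 with $J^L$ in place of $J$, and take $\beta=s^2/(200K^L)$. If fewer than half of the blocks are $\beta$-bad, the excess cost is less than $\varepsilon$. Proposition 1 gives $\Lambda(\varepsilon)\ge ds^2K^{-L}/6000$, and hence
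$$\liminf_{d\to0}d\log\Lambda(\varepsilon)\ge\log K\cdot\log(\varepsilon-s).$$

For the opposite inequality, fix $t\in(0,1/2)$ with $(1-2t)^3>\varepsilon$. Let $D$ be the largest integer with $(1-2t)^3\gamma^D>\varepsilon$. Modify the model of Section 4 as follows:

- take $k_j=K$ for all $j$, and $\ell_j=\Delta_j=0$ for $j<D$;
- give all words cost 1, and take any positive $\eta$ with $\eta(\emptyset)\ge1-t$;
- when a word of length $D$ is completed, let $R^\alpha$ move to $z_0$ with probability $1-t$ if that word is $\alpha$, and with probability $t$ otherwise, the remaining mass going to $z_1$.

Let $f_\omega$ be the probability that $\hat u$ spells $\omega$ from $\emptyset$ when the process moves by $R^\alpha$. The excess cost under $\omega$ is at least $(1-t)(1-2t)\gamma^D(1-f_\omega)$. Since $\sum_\omega f_\omega=1$, at least half of the words have $f_\omega\le2K^{-D}$, which is at most $t$ for small $d$. For these words the excess cost is greater than $\varepsilon$.

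Each step has relative entropy at most $\log(1/t)$ for one word $\omega$, and zero for the others. Thus $I\le nK^{-D}\log(1/t)$, and Lemma 4 gives $\Lambda(\varepsilon)\le2K^{-D}\log(1/t)$. It follows that
$$\limsup_{d\to0}d\log\Lambda(\varepsilon)\le\log K\cdot\log\frac{\varepsilon}{(1-2t)^3}.$$
Letting $s$ and $t$ tend to zero completes the proof. ∎
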